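# Upper and lower evaluation complexity bounds for derivative-free optimization with equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the number of exact function evaluations needed to minimize $f(x)+h(c(x))$ over $n$ variables subject to $n-p$ black-box equality constraints. The function $h$ is convex, Lipschitz and known. The other functions have Lipschitz derivatives, which are unavailable. We assume that the constraint Jacobian has uniformly full rank near the feasible set, that the starting point lies there, and that the problem constants are fixed and known. A deterministic algorithm is shown to reach an $\epsilon$-critical point in $O\big(p\epsilon^{-2}+n+n\epsilon^{-1}/\log(2+n\epsilon/p)\big)$ evaluations, whereas penalty methods give $O(n\epsilon^{-2})$. For $p/\epsilon\le n^{1-\alpha}$, with $\alpha>0$ fixed, $\epsilon\le1/4$ and $n$ large, we prove that the optimal deterministic cost is $\Theta\big(n+n/(\epsilon\log n)\big)$. We also treat the local phase for $h=0$ and $C^3$ data. Near a nondegenerate solution, the optimal deterministic cost of doubling the number of correct digits is $(1+o(1))\,T/\log_2(T/p)$ as $n\to\infty$, where $T=n+p^2/2$ and $1\le p<n$.

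**Keywords** Derivative-free optimization · Equality constraints · Composite nonsmooth optimization · Worst-case complexity · Lower bounds · Order of convergence

**Mathematics Subject Classification** 90C56 · 90C30 · 90C60 · 65K05 · 68Q25

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ \Phi(x)\equiv f(x)+h(c(x))\qquad\text{s.t.}\quad e(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^r$ and $e:\mathbb R^n\to\mathbb R^m$ are smooth black boxes and $h$ is a known convex function. One *evaluation* returns the exact value of $(f,c,e)$ at a chosen point, feasible or not. The number of degrees of freedom is $p=n-m\ge1$.

For $m=0$, (1) is the composite nonsmooth problem, which covers finite minimax and $L_1$ fitting. For $h=0$, it is the equality-constrained nonlinear program. In design and control, $e$ is often the residual of a discretized state equation, so that $n$ is very large while $p$ is small.

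With derivatives, approximate KKT points can be found in $O(\epsilon^{-2})$ evaluations under suitable regularity assumptions (Cartis et al. 2011; Goyens et al. 2024). The derivative-free methods closest to our subject form two groups. Those in the first group restore feasibility by a separate procedure, and regard the constraints as cheap or their derivatives as available (Bueno et al. 2013; Martínez and Sobral 2013). Those in the second group treat the constraints as black boxes.

The complexity theory of the second group began with Grapiglia et al. (2016). They extended the trust-region method of Conn et al. (2009) to composite functions and applied it to an exact penalty function. For bounded penalty parameters, this gives $O(|\log\epsilon|\epsilon^{-2})$ models, each costing up to $n+1$ evaluations. The bound for composite functions was later improved to $O(n^2\epsilon^{-2})$ evaluations by Garmanjani et al. (2016) and to $O(n\epsilon^{-2})$ by Davar and Grapiglia (2024). The random-subspace method of Zhang and Zardini (2026) uses subspaces of dimension at least proportional to $m$, so it is aimed at problems with few constraints. Without constraints, the order $n\epsilon^{-2}$ is optimal in high dimension (Xia and Yuan 2026).

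When $m$ is close to $n$, all these methods pay for a whole Jacobian at each of about $\epsilon^{-2}$ steps. We ask how much of this cost is necessary when the constraints are regular. Under assumptions A1–A4 below, which include a uniform constraint qualification, we prove two results.

- An $\epsilon$-critical point can be found with
$$O\left(\frac{p}{\epsilon^2}+n+\frac{n}{\epsilon\,\log(2+n\epsilon/p)}\right) \tag{2}$$
evaluations (Theorem 1). Thus only the degrees of freedom multiply $\epsilon^{-2}$.
- Every deterministic method needs $\Omega\big(m+m/(\epsilon\log m)\big)$ evaluations, even for $h=0$ and $p=1$, provided that $m\exp(-m/16)<\epsilon\le1/4$ (Theorem 2). Hence (2) is optimal among deterministic methods, logarithm included, when $p/\epsilon\le n^{1-\alpha}$ for a fixed $\alpha>0$.

The logarithm has the same source in both bounds. An old Jacobian can be used to solve systems with the current one, at a price that doubles each time the iterates travel a fixed distance. One full Jacobian therefore serves along a path of length about $\log n$. Conversely, along a path of that length, a Lipschitz Jacobian can turn into a hidden cyclic shift whose inversion costs $\Omega(n)$ evaluations.

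Our third result is local. For $h=0$ and $C^3$ data, we determine the best order of convergence per evaluation that deterministic methods can attain at a nondegenerate solution. The formula is asymptotically exact as $n\to\infty$, uniformly for $1\le p<n$ (Theorem 3).

Section 2 fixes the assumptions and the models. The algorithm is stated in Sect. 3 and analyzed in Sect. 4. Section 5 contains the lower bound, and Sect. 6 the local theory.

## 2 Preliminaries

Vector norms are Euclidean and matrix norms are spectral. We write $J_c$ and $J_e$ for the Jacobians, and $\sigma_m$ for the $m$-th largest singular value. Fix $K\ge1$ and let $X=\{x:\|e(x)\|\le1/K\}$. Sections 3–5 use the following assumptions.

**A1** The derivatives $\nabla f$, $J_c$ and $J_e$ exist and are $K$-Lipschitz on $\mathbb R^n$.

**A2** The function $h$ is convex and $K$-Lipschitz.

**A3** On $X$, we have $\|\nabla f\|\le K$, $\|J_c\|\le K$ and $\sigma_m(J_e)\ge1/K$.

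**A4** The starting point $x_0$ belongs to $X$, and $\Phi\ge\Phi(x_0)-K$ on $X$.

The rank condition in A3 is of the kind used by Goyens et al. (2024). Some such condition is needed, since $e\equiv0$ gives an unconstrained problem in $n$ variables. Methods may use $K$ and $h$. Until Sect. 6, constants in $O(\cdot)$ depend only on $K$ unless stated otherwise.

Set $l(x,d)=f(x)+\nabla f(x)^Td+h(c(x)+J_c(x)d)$ and

$$\psi(x)=l(x,0)-\min\{l(x,d): J_e(x)d=0,\ \|d\|\le1\}.$$

**Definition 1** A point $x$ is *$\epsilon$-critical* for (1) if $\|e(x)\|\le\epsilon$ and $\psi(x)\le\epsilon$.

For $m=0$, $\psi$ is the criticality measure used by Grapiglia et al. (2016). For $h=0$, it equals $\min_\lambda\|\nabla f(x)+J_e(x)^T\lambda\|$, and Definition 1 gives their $\epsilon$-KKT points.

Our linear models are revealed one direction at a time. Let $F=(f,c,e)$, let $x$ be a point where $F$ is known, and let $\mu>0$ be an accuracy. Put $\tau=2\mu/(K\sqrt n)$. At $x$ we store an orthonormal list $q_1,q_2,\dots$, initially empty, together with the quotients $(F(x+\tau q_i)-F(x))/\tau$.

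A *request* is a vector $v$. If $v$ is outside the span of the list, we extend the list by one Gram–Schmidt step, at the cost of one evaluation. We then write $v=\sum_i a_iq_i$ and return the same combination of the quotients.

**Lemma 1** *Under A1, there are a vector $g$ and matrices $C$ and $A$ with*

$$\|g-\nabla f(x)\|\le\mu,\qquad\|C-J_c(x)\|\le\mu,\qquad\|A-J_e(x)\|\le\mu,$$

*such that every request $v$ made at $x$ during a run is answered by $(g^Tv,Cv,Av)$.*

*Proof* Take the final list, which has at most $n$ members. Define the three linear maps by the quotients on the span of the list, and by the true derivatives on its orthogonal complement. Each map has error at most $K\tau/2$ on each $q_i$. Its total error therefore has Frobenius norm at most $\sqrt nK\tau/2=\mu$. □

We call $(g,C,A)$ the *model* at $x$. It depends on the run, but the analysis uses only the properties in Lemma 1. Let $\tilde l(x,d)=f(x)+g^Td+h(c(x)+Cd)$. For $x\in X$, A1–A3 give

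$$\begin{aligned}
|\Phi(x+d)-l(x,d)|&\le K^2\|d\|^2,\\
|l(x,d)-\tilde l(x,d)|&\le2K\mu\|d\|,\\
|l(x,d)-l(x,d')|&\le2K^2\|d-d'\|.
\end{aligned}\tag{3}$$

## 3 Algorithm

Along with the iterate $x_k$, the algorithm carries a matrix $Z_k\in\mathbb R^{n\times p}$ whose orthonormal columns almost span the tangent space. Each receives one normal correction per iteration.

**Algorithm 1**

**Step 0** Given $\epsilon\in(0,1]$ and an integer $\ell\ge1$, set
$$\Delta=\frac{\epsilon}{2000K^4},\qquad\beta=64K\Delta^2,\qquad M=\lceil1/\epsilon\rceil,\qquad k=0.$$

**Step 1** Evaluate $F(x_k)$, and let $(g_k,C_k,A_k)$ be the model at $x_k$ with accuracy $\mu=\Delta$. If $\ell M$ divides $k$, compute $A_k$ in full by $n$ requests. If $k=0$, let $Z_0$ be an orthonormal basis of the null space of $A_0$. Write
$$B_k=\begin{pmatrix}A_k\\ Z_k^T\end{pmatrix}\in\mathbb R^{n\times n}.$$

**Step 2** Let $j=\lfloor k/M\rfloor$. If $k=jM$, define the linear map
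$$S_jy=\begin{cases}B_k^{-1}y&\text{if $\ell$ divides $j$,}\\ S_{j-1}\big(2y-B_kS_{j-1}y\big)&\text{otherwise.}\end{cases}\tag{4}$$
In every iteration, let $N_ky=S_j\binom y0$ for $y\in\mathbb R^m$.

**Step 3** Obtain $g_k^TZ_k$, $C_kZ_k$ and $A_kZ_k$ by $p$ requests. Compute
$$s_k\in\arg\min_{\|s\|\le1}\tilde l(x_k,Z_ks),\qquad\eta_k=\Phi(x_k)-\tilde l(x_k,Z_ks_k).$$
If $\|e(x_k)\|\le\beta$ and $\eta_k\le\epsilon/2$, return $x_k$.

**Step 4** Let $\theta_k=\min\{1,\Delta/(3K\|e(x_k)\|)\}$, with $\theta_k=1$ if $e(x_k)=0$. Set
$$\nu_k=-\theta_kN_ke(x_k),\qquad x_{k+1}=x_k+\Delta Z_ks_k+\nu_k,$$
$$W_k=Z_k-N_kA_kZ_k,\qquad Z_{k+1}=W_k(W_k^TW_k)^{-1/2}.$$
Increase $k$ by one and return to Step 1.

**Remark 1** In the second case of (4), $S_j$ is a recursive procedure and is never formed as a matrix. One call makes two calls to $S_{j-1}$ and one request at the old point $x_{jM}$. By induction, it costs at most $2^{\,j\bmod\ell}-1$ evaluations.

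**Remark 2** Several ingredients are classical. Reusing derivative information goes back to Shamanskii (1967) and Brent (1973), and Doikov et al. (2023) analyze it globally for Hessians. Products by finite differences with a lagged preconditioner are standard in Jacobian-free methods (Knoll and Keyes 2004). Griewank and Faure (2002) iterate states and sensitivities together. Formula (4) is the iteration of Schulz (1933), which Ulm (1967) applied to a changing Jacobian.

## 4 Worst-case complexity analysis

We first show that $Z_k$ remains almost tangent and that $N_k$ remains an approximate right inverse of $A_k$.

**Lemma 2** *Under A1–A4, Algorithm 1 is well defined. At every iteration, $x_k\in X$, $Z_k^TZ_k=I$, and*

$$\|A_kZ_k\|\le12K\Delta,\qquad\|B_k^{-1}\|\le2K,\qquad\|I-A_kN_k\|\le\tfrac12,\qquad\|N_k\|\le3K. \tag{5}$$

*Whenever Step 4 is executed, the numbers $E_k=\|e(x_k)\|$ satisfy*

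$$E_{k+1}\le\begin{cases}\beta&\text{if }E_k\le\beta,\\ E_k-\frac14\min\{E_k,\Delta/(3K)\}&\text{otherwise.}\end{cases}\tag{6}$$

*Proof* We use induction, adding to the claims that

$$\|B_{i+1}-B_i\|\le76K^2\Delta,\qquad\|I-B_{jM}S_j\|\le\tfrac14. \tag{7}$$

At the start, $x_0\in X$ and $A_0Z_0=0$. Assume that the claims hold for all earlier iterations, and that $x_k\in X$, $Z_k^TZ_k=I$ and $\|A_kZ_k\|\le12K\Delta$.

The diagonal blocks of $B_kB_k^T$ are $A_kA_k^T$ and $I$, and its off-diagonal block is $A_kZ_k$. Hence

$$\lambda_{\min}(B_kB_k^T)\ge(1/K-\Delta)^2-12K\Delta\ge1/(4K^2),$$

so $\|B_k^{-1}\|\le2K$.

The second inequality in (7) implies $\|S_j\|\le\frac54\|B_{jM}^{-1}\|\le3K$. Together with the first, it gives

$$\|I-B_kS_j\|\le\tfrac14+228K^3\Delta M\le\tfrac12\qquad\text{if }jM\le k\le(j+1)M. \tag{8}$$

When a new map $S_j$ is defined at iteration $k$, the matrix $I-B_kS_j$ is either zero or $(I-B_kS_{j-1})^2$. By (8) for $j-1$, the second inequality in (7) then holds for $j$. Since $I-A_kN_k$ is the leading $m\times m$ block of $I-B_kS_j$, all of (5) follows.

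Now consider Step 4. We have $\|\nu_k\|\le\Delta$ and $\|x_{k+1}-x_k\|\le2\Delta$. Therefore

$$\|A_{k+1}-A_k\|\le2K\Delta+2\Delta\le4K\Delta.$$

Next, $\|W_k-Z_k\|\le36K^2\Delta\le1/4$, so the singular values of $W_k$ are within $36K^2\Delta$ of one. Thus $Z_{k+1}$ is well defined and $\|Z_{k+1}-Z_k\|\le72K^2\Delta$. This proves the first inequality in (7) for $i=k$. From $A_kW_k=(I-A_kN_k)A_kZ_k$ we obtain

$$\|A_{k+1}Z_{k+1}\|\le\tfrac12\cdot12K\Delta\cdot\tfrac43+4K\Delta=12K\Delta.$$

Finally, the linear model of $e$ has error at most $2\Delta^2+2K\Delta^2\le4K\Delta^2$ at $x_{k+1}$. By (5),

$$E_{k+1}\le(1-\theta_k/2)E_k+16K\Delta^2=E_k-\tfrac12\min\{E_k,\Delta/(3K)\}+\beta/4.$$

As $\beta\le\Delta/(3K)$, this implies (6). In particular, $x_{k+1}\in X$. □

The next lemma justifies the stopping test. It is a constrained counterpart of Theorem 1 in Grapiglia et al. (2016).

**Lemma 3** *Under A1–A4, $\psi(x_k)\le\eta_k+54K^4\Delta$. Hence any point returned by Algorithm 1 is $\epsilon$-critical.*

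*Proof* Let $J_e(x_k)d=0$ and $\|d\|\le1$, and put $s=Z_k^Td$. Then $Z_k^T(d-Z_ks)=0$ and $\|A_k(d-Z_ks)\|\le13K\Delta$. By (5), $\|d-Z_ks\|\le26K^2\Delta$. Using (3),

$$l(x_k,d)\ge\tilde l(x_k,Z_ks)-2K\Delta-52K^4\Delta\ge\Phi(x_k)-\eta_k-54K^4\Delta.$$

The last assertion follows from $54K^4\Delta\le\epsilon/2$ and $\beta\le\epsilon$. □

**Lemma 4** *Under A1–A4, Algorithm 1 stops within $174K^2/(\Delta\epsilon)=O(\epsilon^{-2})$ iterations.*

*Proof* Convexity gives $\tilde l(x_k,\Delta Z_ks_k)\le\Phi(x_k)-\Delta\eta_k$. By (3),

$$\Phi(x_{k+1})\le\Phi(x_k)-\Delta\eta_k+2K^2\|\nu_k\|+6K^2\Delta^2. \tag{9}$$

By (6), the iterations with $E_k>\beta$ come first. At most $12/\Delta$ of them have $E_k>\Delta/(3K)$, and at most $1+\log_{4/3}(1/\Delta)\le1/\Delta$ others follow. By (9), each raises $\Phi$ by at most $3K^2\Delta$. The total increase is thus at most $39K^2$.

In every later iteration that does not stop, $\eta_k>\epsilon/2$ and $\|\nu_k\|\le3K\beta$. Then (9) gives a decrease of at least

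$$\Delta\epsilon/2-390K^4\Delta^2\ge\Delta\epsilon/4.$$

By A4, there are at most $160K^2/(\Delta\epsilon)$ such iterations. Adding the counts and the final iteration proves the claim. □

**Theorem 1** *Let A1–A4 hold, and let $\epsilon\in(0,1]$. Algorithm 1 returns an $\epsilon$-critical point of (1) after*

$$O\left(\frac{2^\ell p}{\epsilon^2}+n+\frac{n}{\ell\epsilon}\right) \tag{10}$$

*evaluations. For $\ell=\lceil\frac12\log_2(2+n\epsilon/p)\rceil$, this number is bounded by (2).*

*Proof* A full Jacobian costs $n$ evaluations and is computed once in every $\ell M$ iterations. Apart from this, an iteration uses one evaluation at $x_k$, $p$ requests and $p+1$ calls to $S_j$. By Remark 1, these cost at most $(p+1)2^{\ell-1}$ evaluations. Lemmas 3 and 4 now give (10).

Put $y=n\epsilon/p$. The stated choice of $\ell$ satisfies

$$2^\ell\le2\sqrt{2+y}=O\big(1+y/\log(2+y)\big).$$

Since $p\epsilon^{-2}y=n/\epsilon$, (2) follows. □

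The choice $\ell=1$ involves no recursion and already gives $O(p\epsilon^{-2}+n\epsilon^{-1})$. Compared with the $O(n\epsilon^{-2})$ bound of Davar and Grapiglia (2024), this saves a factor of order $\min\{n/p,1/\epsilon\}$. Their bound concerns criticality of a composite function, such as a penalty function, and it requires neither a rank condition nor knowledge of the Lipschitz constant of the Jacobian.

## 5 A lower bound

Cyclic shifts are the standard examples of well-conditioned matrices on which transpose-free Krylov methods stagnate (Nachtigal et al. 1992). Dereziński et al. (2026) prove lower bounds for a single linear system. In our setting, a method can also probe every matrix along a Lipschitz path that starts at a known one. The next lemma gives a short path that offers a deterministic method no shortcut. It uses the factorization of orthogonal Hessenberg matrices into plane rotations (Gragg 1986).

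Fix a smooth nondecreasing function $\phi$ with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$. Let $\xi_1,\xi_2,\dots$ be the coordinate vectors, and let $\mathcal E_i$ be the span of those with index at most $i$.

**Lemma 5** *For each integer $L\ge0$ and $D=2^L$, there is a smooth path $H(t)$ of orthogonal $D\times D$ matrices such that:*

(a) *$H(t)=I$ for $t\le0$, and $H(t)=H(L)$ for $t\ge L$;*

(b) *$\|H'\|$ and $\|H''\|$ are bounded by an absolute constant;*

(c) *$H(t)\mathcal E_i\subseteq\mathcal E_{i+1}$ for all $t$ and $i$;*

(d) *$H(L)\xi_D=\pm\xi_1$.*

*Proof* For $L=0$, take $H\equiv1$. Given $H$ for some $L$, let $G(t)$ rotate the coordinates $D$ and $D+1$ of $\mathbb R^{2D}$ through the angle $\frac\pi2\phi(t-L)$. Define

$$\hat H(t)=\begin{pmatrix}H(t)&0\\0&I\end{pmatrix}G(t)\begin{pmatrix}I&0\\0&H(t)\end{pmatrix}.$$

For $t\le L$, this is $\operatorname{diag}(H(t),H(t))$. For $t\ge L$, only $G$ varies. Thus (a) and (b) hold for $L+1$, with a constant that depends only on $\phi$.

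For (c), follow $\xi_i$ through the three factors. If $i<D$, only the left factor moves it. If $i=D$, the right factor fixes it, and $G$ sends it into $\mathcal E_{D+1}$, which the left factor preserves. If $i>D$, the right factor sends it into $\mathcal E_{i+1}$, which the other two preserve.

At $t=L+1$, the factors map $\xi_{2D}\mapsto\pm\xi_{D+1}\mapsto\pm\xi_D\mapsto\pm\xi_1$, which proves (d). □

We now build the hard problems. Assume that $m\ge2$ and

$$m\exp(-m/16)<\epsilon\le1/4. \tag{11}$$

This forces $m\ge64$. Let $D=2^L$ be the largest power of two not exceeding $m/4$. Set

$$Q=1+\left\lfloor\frac1{\epsilon(L+1)}\right\rfloor,\qquad t_j=j(L+1).$$

For $j=0,\dots,Q-1$, let $U_j\in\mathbb R^{(m-1)\times D}$ have orthonormal columns. Define the orthogonal matrices

$$R_j(t)=I+U_j\big(H(t-t_j)-I\big)U_j^T,\qquad R(t)=R_0(t)\cdots R_{Q-1}(t),$$

and the curve

$$\gamma(t)=4\sum_{j=0}^{Q-1}\phi(t-t_j-L)\,U_j\xi_D.$$

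On $[t_j,t_{j+1}]$, the matrix $R$ first turns for $L$ units of time, and then $\gamma$ moves along the last column of $U_j$.

Write $x=(t,y,w,s)\in\mathbb R\times\mathbb R^{p-1}\times\mathbb R^{m-1}\times\mathbb R$. Let

$$\rho=\|w-\gamma(t)\|^2+s^2,\qquad a(\rho)=-1+\int_0^\rho\big(1-\phi(\tau-3)\big)\,d\tau.$$

Take $h=0$, $c=0$, $x_0=(L,0,0,1)$, and

$$e(x)=\begin{pmatrix}a'(\rho)\,R(t)\,(w-\gamma(t))\\ a(\rho)\end{pmatrix},\qquad f(x)=2\kappa\epsilon\sqrt{1+(t-t_Q-1)^2}, \tag{12}$$

where $\kappa$ is specified below. Note that $e(x)=(0,a(4))$ whenever $\rho\ge4$.

**Lemma 6** *There are absolute constants $\kappa$ and $K_0$ such that, for every choice of the $U_j$, problem (12) satisfies A1–A4 for all $K\ge K_0$. Moreover, each of its $\epsilon$-critical points satisfies $\|w-\gamma(t_Q)\|\le1/4$.*

*Proof* At any $t$, at most one factor of $R$ and one term of $\gamma$ vary. Their first two derivatives are therefore bounded by absolute constants. The same is then true of $e$, which is constant outside $\{\rho\le4\}$.

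Suppose that $\|e(x)\|\le1/4$. Then $|\rho-1|\le1/4$, $a'(\rho)=1$, $\|w-\gamma(t)\|\le1/4$ and $s^2\ge1/2$. The Jacobian with respect to $(w,s)$ is

$$\begin{pmatrix}R(t)&0\\2(w-\gamma(t))^T&2s\end{pmatrix},$$

and its inverse is bounded by an absolute constant. This gives the rank condition in A3. It also gives a null vector of $J_e(x)$ whose $t$-component is one and whose norm is at most an absolute constant, which we take as $\kappa$.

Hence $\psi(x)\ge|\partial_tf(x)|/\kappa$, which exceeds $\epsilon$ if $t\le t_Q$. An $\epsilon$-critical point thus has $t>t_Q$, where $\gamma(t)=\gamma(t_Q)$.

Finally, $x_0$ is feasible, the first two derivatives of $f$ are bounded by $2\kappa\epsilon$, $f\ge0$, and

$$f(x_0)\le2\kappa\epsilon(t_Q-L+2)\le2\kappa(1+3\epsilon)\le4\kappa.\qquad\square$$

The proof of the lower bound combines a resisting oracle (Nemirovski and Yudin 1983) with a hidden path, a device used for local minimization by Vavasis (1993).

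**Theorem 2** *Let $K\ge K_0$, $p\ge1$ and $m\ge2$, and let (11) hold. Suppose that a deterministic method returns an $\epsilon$-critical point for every problem that satisfies A1–A4 with $h=0$ and $x_0$ feasible. Then, on some such problem, it makes at least*

$$\frac m{20}\left(1+\frac1{\epsilon\log_2m}\right)$$

*evaluations.*

*Proof* We choose the matrices $U_j$ while the method runs, in rounds $j=0,\dots,Q-1$ of $D-1$ points each. If the method stops early, we count its output as the next point and complete the rounds arbitrarily. Write $\gamma_j=\gamma(t_j)$.

*Choice of $U_j$.* At the start of round $j$, the matrices $U_0,\dots,U_{j-1}$ are fixed, and so are $\gamma_j$ and $R(t_j)$. Denote the columns of $U_j$ by $u_1,\dots,u_D$, and let $u_1$ be any unit vector. When the method presents the $i$-th point $(t,y,w,s)$ of the round, put $v_i=w-\gamma_j$ and choose a unit vector

$$u_{i+1}\perp u_1,\dots,u_i,v_1,\dots,v_i. \tag{13}$$

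These conditions leave a subspace of dimension at least $m/2$. For the last column, we also require

$$|u_D^T(w-\gamma_j)|\le\tfrac12\|w-\gamma_j\|\quad\text{for all points of earlier rounds.} \tag{14}$$

A uniformly random unit vector of that subspace violates one such inequality with probability at most $2\exp(-m/16)$ (Ball 1997, Lemma 2.2). There are at most $QD\le m/(2\epsilon)$ points, so a valid choice exists by (11).

*Later parts of the curve avoid earlier points.* We claim that the $w$-component of every point of round $j$ satisfies

$$\|w-\gamma_{j'}\|\ge3\quad(j<j'\le Q),\qquad\|w-\gamma(t')\|\ge2\quad(t'\ge t_{j+1}). \tag{15}$$

By (13), $\|w-\gamma_{j+1}\|=\|v_i-4u_D\|\ge4$. Now suppose that $\|w-\gamma_{j'}\|\ge3$ with $j<j'<Q$. By (14), the lines from $\gamma_{j'}$ through $w$ and through $\gamma_{j'+1}$ meet at an angle of at least $60^\circ$. So $w$ is at distance at least $3\sqrt3/2>2$ from the second line, and $\gamma_{j'+1}$ is at distance at least $2\sqrt3>3$ from the first. Induction proves (15).

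*Each answer is determined when it is due.* Consider the $i$-th point of round $j$. The value of $f$ does not depend on our choices. If $t\ge t_{j+1}$, then (15) gives $e(x)=(0,a(4))$. If $t\le t_j$, then $e(x)$ involves only matrices that are already fixed.

In the remaining case, let $\vartheta=4\phi(t-t_j-L)$. By (13) and Lemma 5(d),

$$\rho=\|v_i\|^2+\vartheta^2+s^2,\qquad R(t)(w-\gamma(t))=R(t_j)\big(R_j(t)v_i\mp\vartheta u_1\big).$$

Again by (13), $U_j^Tv_i\in\mathcal E_i$. Lemma 5(c) then shows that $R_j(t)v_i$ is determined by $u_1,\dots,u_{i+1}$. Thus all answers agree with the final problem (12).

By (15) with $j'=Q$ and Lemma 6, none of the $Q(D-1)$ points is $\epsilon$-critical. The method therefore needs at least $Q(D-1)-1\ge Qm/10$ evaluations, where we used $D\ge16$ and $D>m/8$. The claim follows from $Q\ge\max\{1,1/(\epsilon\log_2m)\}$. □

For the first term of (2), we use the exact-value lower bound of Xia and Yuan (2026). It provides absolute constants $\epsilon_0$ and $C_0$ with the following property. If $\epsilon\le\epsilon_0$ and

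$$p\ge p_0(\epsilon)\equiv C_0\,\epsilon^{-2}\log(2+\epsilon^{-2}),$$

then $\Omega(p\epsilon^{-2})$ values are needed to reach gradient norm $\epsilon$ for functions on $\mathbb R^p$ that are 1-Lipschitz, have a 1-Lipschitz gradient and have initial gap at most one.

**Corollary 1** *Fix $K\ge K_0$ and $\alpha\in(0,1)$, and let $n$ be sufficiently large and $\epsilon\le1/4$. Let $\mathcal N$ be the least worst-case number of evaluations with which a deterministic method finds an $\epsilon$-critical point under A1–A4.*

(a) *If $p/\epsilon\le n^{1-\alpha}$, then $\mathcal N=\Theta\big(n+n/(\epsilon\log n)\big)$, with constants that depend on $K$ and $\alpha$.*

(b) *If $p\le n\epsilon$, then the bound (2) is within a factor $O(\log n)$ of $\mathcal N$.*

(c) *If $\epsilon\le\epsilon_0$ and $p\ge\max\{n\epsilon,p_0(\epsilon)\}$, then $\mathcal N=\Theta(p\epsilon^{-2})$.*

*Proof* In (a) and (b), we have $m\ge3n/4$ and $\epsilon\ge1/n$. So (11) holds for large $n$, and Theorem 2 applies. In (a), the matching upper bound follows from $p\epsilon^{-2}\le n^{1-\alpha}/\epsilon$ and $n\epsilon/p\ge n^\alpha$. In (b), the bound (2) is $O(n/\epsilon)$.

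In (c), the bound (2) is $O(p\epsilon^{-2})$. For the lower bound, take a hard function of the first $p$ variables and constrain the remaining ones to be zero. □

## 6 Local complexity

We now let $h=0$ and $1\le p<n$, and measure the speed of convergence per evaluation. Brent (1973) studied this measure for methods that solve systems of equations, and Brent et al. (1973) found its optimal value for one equation.

Call a KKT point $x^*$, with multiplier $\lambda^*$, *$K$-regular* if the following hold:

- On the ball of radius $1/K$ about $x^*$, $f$ and $e$ are $C^3$, with derivatives of orders one to three bounded by $K$.
- We have $\sigma_m(J_e(x^*))\ge1/K$.
- The Hessian of the Lagrangian at $x^*$ is at least $K^{-1}I$ on the null space of $J_e(x^*)$.

**Definition 2** A deterministic method with input $(x_0,\delta)$ *has order $\omega>1$* if for each $K$ there is $\delta_K>0$ with the following property. Whenever $x^*$ is $K$-regular and $\|x_0-x^*\|\le\delta\le\delta_K$, the evaluation points $y_1,y_2,\dots$ satisfy
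$$\min_{i\le N}\|y_i-x^*\|\le\exp(-a\omega^N)$$
for some $a>0$ and all large $N$. We denote by $\omega^*(n,p)$ the supremum of the attainable orders.

Thus $1/\log_2\omega^*$ is the optimal asymptotic number of evaluations per doubling of the correct digits.

**Theorem 3** *Let $T=n+p^2/2$. As $n\to\infty$, uniformly for $1\le p<n$,*

$$\ln\omega^*(n,p)=\frac{\ln(T/p)}{T}\left(1+O\left(\frac{\ln\ln n}{\ln n}\right)\right).$$

For example, with $p=\lfloor\sqrt n\rfloor$ a doubling costs $(3+o(1))\,n/\log_2n$ evaluations, which is less than one linear model. We prove the theorem after two lemmas, in which the implied constants may depend on $n$.

The method that attains this order is a reduced-Hessian iteration (cf. Nocedal and Overton 1985) with frozen matrices. It uses the models of Sect. 2 with difference step $\tau=\delta^J$, where $J\ge3$ is an integer.

**Algorithm 2** (one cycle, with input $x_0$ and $\delta$)

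**Step 1** Compute $g_0$ and $A_0$ in full. Let $Y$ be the pseudoinverse of $A_0$, and let $Z_0$ be an orthonormal basis of its null space. Set $\lambda=-Y^Tg_0$ and $\mathcal L=f+\lambda^Te$.

**Step 2** Approximate $Z_0^T\nabla^2\mathcal L(x_0)Z_0$ by the matrix $H$ of forward second differences of $\mathcal L$, with step $\delta$ along the columns of $Z_0$.

**Step 3** For $k=0,\dots,J-1$, with the model $(g_k,A_k)$ at $x_k$, set
$$x_{k+1}=x_k-Ye(x_k)-Z_0H^{-1}Z_k^T(g_k+A_k^T\lambda),\qquad Z_{k+1}=Z_k-YA_kZ_k.$$

**Step 4** Start the next cycle with input $(x_J,\delta^{J/2})$.

**Lemma 7** *Algorithm 2 has order $(J/2)^{1/N_c}$, where $N_c=n+1+p(p+3)/2+J(p+1)$.*

*Proof* Each pass of Step 3 needs one evaluation and $p$ requests, so a cycle costs at most $N_c$ evaluations. It suffices to show that $\|x_J-x^*\|\le\delta^{J/2}$ for small $\delta$. All constants below depend only on $K$, $n$ and $J$.

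Within distance $O(\delta)$ of $x^*$, we have

$$J_eY=I+O(\delta),\qquad J_eZ_0=O(\delta),\qquad Z_0^T\nabla^2\mathcal L\,Z_0=H+O(\delta).$$

Also $\lambda=\lambda^*+O(\delta)$ and $H^{-1}=O(1)$. Let $Z^*=Z_0+O(\delta)$ be the matrix of the form $Z_0+YW$ with $J_e(x^*)Z^*=0$. Then $\nabla\mathcal L(x^*)=O(\delta)$ and $Z^{*T}\nabla\mathcal L(x^*)=0$.

Write $x_k-x^*=Z_0u_k+Yv_k$ and $Z_k=Z^*+YW_k$. Initially $u_k$, $v_k$ and $W_k$ are $O(\delta)$. While this holds, expansion about $x^*$ gives

$$\begin{aligned}
\|u_{k+1}\|&=O\big(\delta\|u_k\|+\|v_k\|+\delta\|W_k\|+\delta^J\big),\\
\|v_{k+1}\|&=O\big(\delta\|u_k\|+\delta\|v_k\|\big),\\
\|W_{k+1}\|&=O\big(\|u_k\|+\|v_k\|+\delta\|W_k\|+\delta^J\big).
\end{aligned}$$

So they remain $O(\delta)$ throughout the cycle. The quantity

$$P_k=\|u_k\|+\delta^{-1/2}\|v_k\|+\delta^{1/2}\|W_k\|$$

satisfies $P_0=O(\delta^{1/2})$ and $P_{k+1}=O(\delta^{1/2}P_k+\delta^J)$. Hence $\|x_J-x^*\|=O(\delta^{(J+1)/2})$. □

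For the converse we use analytic problems. Let $\mathcal A$ be the real Banach algebra of bounded holomorphic functions on $\{x\in\mathbb C^n:|\operatorname{Im}x_i|<1\ \forall i\}$ that are real on $\mathbb R^n$, with the supremum norm. By Cauchy's estimates, the derivatives of $g\in\mathcal A$ up to order three are $O(\|g\|)$ on $\mathbb R^n$.

Write $x=(u,v)\in\mathbb R^p\times\mathbb R^m$. An *instance* is a pair

$$f=\tfrac12\|u\|^2+G_0,\qquad e=v+(G_1,\dots,G_m),\qquad\|G\|\equiv\sum_i\|G_i\|\le\zeta,$$

with $G_i\in\mathcal A$. For small $\zeta$, the feasible set is a graph $v=V(u)$, and we put $\tilde g(u)=g(u,V(u))$. The matrices $\nabla^2\tilde f$ and $\partial_ve$ are everywhere within $1/4$ of the identity. So there is a unique KKT point $z$. It is $3$-regular and depends on $G$ in a Lipschitz way. From now on, derivatives without an argument are taken at the solution of the current instance.

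Let $\mathcal P\subset\mathcal A$ be the span of $1$, the $\sin x_i$ and the $\sin u_i\sin u_j$. Its dimension is $T+1+p/2$. For small $\zeta$, the map

$$q\mapsto\big(q(z),\nabla\tilde q,\nabla_vq,\nabla^2\tilde q\big) \tag{16}$$

is injective on $\mathcal P$ with a uniformly bounded inverse, because it is injective for $G=0$. Finally, let

$$b=\lceil p/\ln n\rceil,\qquad\Lambda=\lfloor T-2p^2/b-9bp\rfloor,\qquad\Gamma=50T/b,$$

with $n$ so large that $b\le p$ and $\Lambda\ge1$.

The next lemma says that $\Lambda$ evaluations can multiply the number of correct digits by at most $\Gamma$.

**Lemma 8** *For all sufficiently small $\sigma>0$, the following holds. Let a deterministic method have made finitely many evaluations on an instance with $\|G\|\le\zeta/2$. Let $\chi\in\mathcal A$ vanish at these points, with $\|\chi\|\le1$ and $\chi(z)=\sigma$. Then there are:*

- *an instance within distance $\sigma^2$ of the given one, with solution $z'$ and the same values at these points;*
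- *a function $\chi'\in\mathcal A$ with $\|\chi'\|\le1$ and $\chi'(z')=\sigma^\Gamma$, which vanishes at these points and at the next $\Lambda$ evaluation points of the method on the new instance.*

*Proof* Suppose not, and take a sequence of counterexamples with $\sigma\to0$. All limits and order symbols refer to this sequence, and we pass to subsequences finitely many times.

Call $g\in\mathcal A$ *admissible* if $\|g\|=O(1)$ and $g$ vanishes at all points evaluated so far. We shall change the instance a bounded number of times, each time by $O(\sigma^3)$ multiples of admissible functions. Such changes preserve all earlier answers, and their total size is eventually below $\sigma^2$. It suffices to answer at least $\Lambda$ evaluations and to finish with an admissible $g$ such that $|g(z)|/\sigma^\Gamma\to\infty$. A multiple of $g$ then serves as $\chi'$.

If $f$ is replaced by $f-\sigma^3g$, the $u$-component of $z$ moves by

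$$\sigma^3\big((\nabla^2\tilde f)^{-1}+o(1)\big)\nabla\tilde g. \tag{17}$$

This changes $g(z)$ by an amount of exact order $\sigma^3\|\nabla\tilde g\|^2$. By either making this replacement or not, we can therefore arrange that

$$|g(z)|=\Omega\big(\sigma^3\|\nabla\tilde g\|^2\big), \tag{18}$$

where the gradient is the one before the replacement.

*Stage 1: moving the tangent space.* In this stage $z$ stays fixed. We keep admissible functions $g_1,\dots,g_p$ that vanish at $z$, and track $\det(\nabla\tilde g_1,\dots,\nabla\tilde g_p)$. Initially $g_i=\chi\sin(u_i-z_i)$, and the determinant is $\sigma^p$.

Let $x$ be the next evaluation point. Let $\mathcal Q$ be the space of those $q\in\mathcal P$ that satisfy $q(z)=0$ and $\nabla\tilde q=0$, and that vanish at $x$ and at the earlier points of this stage. If no $q\in\mathcal Q$ has $\|q\|=1$ and $\|\nabla_vq\|\ge\sigma$, the stage ends with $x$ unanswered.

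Otherwise, take such a $q$, put $y=\nabla_vq/\|\nabla_vq\|$, and reorder the $g_i$ so that $|g_1(x)|$ is largest. With $\lambda$ the current multiplier, replace

$$e\ \text{ by }\ e+\sigma^3g_1y,\qquad f\ \text{ by }\ f-\sigma^3(\lambda^Ty)g_1.$$

The Lagrangian with this multiplier is unchanged and $z$ remains feasible, so $z$ is still the solution. Differentiating the constraint shows that $V'$ increases by $w\nabla\tilde g_1^T$, where $w=-\sigma^3(\partial_ve)^{-1}y$ is computed with the new $e$. Every reduced gradient $\nabla\tilde g$ therefore becomes

$$\nabla\tilde g+(w^T\nabla_vg)\,\nabla\tilde g_1.$$

In particular, the reduced gradient of $\chi q$ changes from zero to a multiple of the old $\nabla\tilde g_1$, with a coefficient of modulus at least $\sigma^5/2$.

Now answer at $x$. Replace $g_i$ by $g_i-(g_i(x)/g_1(x))g_1$ for $i\ge2$, with $0/0=0$, and then replace $g_1$ by $\chi q$. The new functions are admissible and vanish at $z$. The modulus of the determinant has been multiplied by at least $\sigma^5/2$.

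We also end the stage once $\Lambda$ points have been answered. Along a subsequence, the number $N_1\le\Lambda$ of answered points is constant. By Hadamard's inequality, some $g_i$ has $\|\nabla\tilde g_i\|=\Omega(\sigma^{1+5T/p})$. By (18), we obtain an admissible $\chi_1$ with

$$|\chi_1(z)|=\Omega(\sigma^{5+10T/p}). \tag{19}$$

If $N_1=\Lambda$, we are done.

*Stage 2: moving the solution.* From now on $e$ is fixed. Along a subsequence, $\nabla^2\tilde f$ converges to a positive definite matrix, which our changes do not affect. After a fixed linear change of the coordinates in which reduced derivatives are written, we may assume that this limit is $I$.

Call a vector $d$ *available at scale $\rho$* if $\rho^{-1}\nabla\tilde g\to d$ for some admissible $g$. Call a symmetric matrix $H$ *available* if $\sigma^{-1}\nabla^2\tilde g\to H$ for some admissible $g$. Moving $z$ by $O(\sigma^3)$ does not affect the availability of a matrix.

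If a subspace consists of available elements, we can choose $g$ to depend linearly on the element. Imposing $j$ more linear conditions on $g$ cuts out a subspace of codimension at most $j$. This subspace may vary along the sequence, but it converges along a subsequence. Hence a fixed subspace of codimension at most $j$ remains available through functions that satisfy the new conditions.

When Stage 1 ended, we had $\dim\mathcal Q\ge T-N_1-2p$ and $\|\nabla_vq\|\le\sigma\|q\|$ on $\mathcal Q$. By (16), $\|\nabla^2\tilde q\|=\Omega(\|q\|)$ on $\mathcal Q$, and the reduced Hessian of $\chi q$ was $\sigma\nabla^2\tilde q$. So a space of matrices of dimension at least $T-N_1-2p$ is available. Also, multiplying $\chi_1$ by the functions $\sin(u_i-z_i)$ shows that every vector is available at scale $\rho=|\chi_1(z)|$.

We proceed in phases, maintaining three spaces:

- a subspace $U\subseteq\mathbb R^p$;
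- a space $\mathcal S$ of available matrices whose ranges lie in $U$;
- a subspace $R\subseteq U$, of codimension at most $b$ in $U$, that is available at the current scale $\rho$.

Initially $U=R=\mathbb R^p$. We check below that $\dim U>2b$ at all times.

In one phase, we answer $b$ evaluations with the current instance. This leaves available a space $R_1$ of codimension at most $2b$ in $U$, and a space $\mathcal S_1$ of codimension at most $b$ in $\mathcal S$. A space $\mathcal S_2$ of codimension at most $p$ in $\mathcal S_1$ is available through functions with $\nabla\tilde g=0$.

Choose a nonzero $d\in R_1$ that maximizes the dimension of $R'=\mathcal S_2d$, and subtract from $f$ the corresponding function multiplied by $\sigma^3$. By (17), the solution moves by $\sigma^3\rho(d+o(1))$. The function that corresponds to $H\in\mathcal S_2$ now has reduced gradient $\sigma^4\rho(Hd+o(1))$. So $R'$ is available at the new scale $\sigma^4\rho$. If $R'$ has codimension at most $b$ in $U$, we continue with $(U,\mathcal S_1,R')$.

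Otherwise, we shrink $U$, using a rank argument of Flanders (1962). We claim that

$$H\in\mathcal S_2,\quad Hd=0\quad\Longrightarrow\quad HR_1\subseteq R'. \tag{20}$$

Suppose instead that $Hd'\notin R'$ for some $d'\in R_1$. Choose $H_i\in\mathcal S_2$ so that the $H_id$ form a basis of $R'$. For small $t\ne0$, the vectors $H_i(d+td')$ and $H(d+td')/t=Hd'$ are independent. This contradicts the choice of $d$, and (20) follows.

Let $U_0$ be the orthogonal complement of $R'$ in $U$. The matrices in (20) form a space of codimension at most $2p$ in $\mathcal S_1$, and their bilinear forms vanish on $U_0\times R_1$. At most $2b\dim U_0$ further conditions make these forms vanish on $U_0\times U$. The resulting space $\mathcal S'$ consists of matrices with range in $R'$. We continue with $(R',\mathcal S',R')$.

We stop as soon as at least $\Lambda$ evaluations have been answered in the two stages together. The space $U$ shrinks at most $p/b$ times, and these steps remove at most $2p^2/b+2bp$ dimensions from $\mathcal S$ in total. At all times, therefore,

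$$\dim\mathcal S\ge T-2p-(\Lambda+b)-2p^2/b-2bp\ge4bp>b(2b+1).$$

This forces $\dim U>2b$, as required.

In particular, the final $R$ is nonzero. There are at most $T/b+1$ phases, so (19) shows that the final scale is $\Omega(\sigma^{9+14T/b})$. One more use of (18) gives an admissible $g$ with $|g(z)|=\Omega(\sigma^{21+28T/b})$. Since $21+28T/b<\Gamma$, this is the desired contradiction. □

*Proof of Theorem 3* Note that $T/p\ge\sqrt{2n}$. In Lemma 7, take $J=\lceil T/(p\ln n)\rceil$. Then $N_c=T(1+O(1/\ln n))$ and $\ln(J/2)\ge\ln(T/p)-\ln\ln n-\ln2$. This gives the required lower estimate of $\ln\omega^*$.

Conversely, let a method have order $\omega$. Run it with $x_0=0$ and $\delta=\delta_3$, and take $\zeta$ so small that every instance has $\|z\|\le\delta$. Start from $G=0$ and a small constant function $\chi_0=\sigma_0$. Apply Lemma 8 repeatedly, with $\sigma_j=\sigma_0^{\Gamma^j}$.

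The instances converge, and the limit reproduces all the answers. Its solution $x^*$ is within $O(\sigma_j^2)$ of the solution obtained after $j$ applications. The $j$-th function $\chi$ therefore has value at least $\sigma_j/2$ at $x^*$ for large $j$, while it vanishes at the first $j\Lambda$ evaluation points. These points are thus at distance $\Omega(\sigma_j)$ from $x^*$, which implies $\omega^\Lambda\le\Gamma$.

Finally, $\Lambda=T(1-O(1/\ln n))$ and $\ln\Gamma\le\ln(T/p)+\ln\ln n+\ln50$, with absolute constants. This gives the upper estimate. □

## 7 Conclusions

Under a uniform constraint qualification, the $\epsilon^{-2}$ term in the derivative-free complexity of (1) involves only the number of degrees of freedom. When $p/\epsilon\le n^{1-\alpha}$, the cost is dominated by following the feasible set, and the optimal deterministic number of evaluations is $\Theta\big(n+n/(\epsilon\log n)\big)$. For smooth problems near a regular solution, the optimal deterministic order is governed by $n+p^2/2$, which is roughly the cost of one linear model in all variables and one quadratic model on the tangent space.

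Several questions remain. Our two lower bounds cover deterministic methods only. We do not claim that (2) is optimal for $n\epsilon<p<p_0(\epsilon)$, and a logarithmic gap remains in Corollary 1(b). Algorithm 1 uses the constant $K$ and exact function values, and we have not tested either algorithm numerically. An adaptive trust-region version, together with an analysis of the recursion (4) under rounding errors, would be the natural next step.
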